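# On the Classifiers that Remain Compilable under Background Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Many explanation and verification queries become tractable once a classifier is compiled into a Decision-DNNF circuit. These queries are often asked under background knowledge, which must then be compiled together with the classifier. Decision trees and linear models with small integer weights tolerate this whenever the knowledge is given as an OBDD. We prove that they are essentially the only classifiers that do. Up to quasi-polynomial changes in size, a Boolean function has a small Decision-DNNF circuit in conjunction with every small OBDD if and only if it is a small *model tree*, that is, a decision tree whose leaves are functions of a few linear scores. The result is unconditional and makes no assumption on how the classifier was built. In particular, every function that has small OBDDs under all variable orders is a model tree of quasi-polynomial size.

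## 1 Introduction

Machine Learning (ML) models now take decisions that must be explained and verified. One line of work in eXplainable AI (XAI) obtains formal guarantees by encoding a classifier as a Boolean circuit and compiling that circuit into a tractable language. Audemard, Koriche, and Marquis (2020) organized this approach around fourteen XAI queries. Eleven of them are tractable on Decision-DNNF circuits, and the other three become tractable when the circuit is also structured. They left the size of the compiled representations as a question for further work.

A classifier is seldom queried in isolation. Explanations should respect domain constraints (Gorji and Rubin 2022), and restricting attention to plausible instances can make easy queries hard (Amir, Bassan, and Katz 2024). What must be compiled is then a conjunction $f\wedge K$, where $f$ describes a class and $K$ is background knowledge. Even if $K$ is already an OBDD, its variable order was chosen without regard to $f$.

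This paper determines, up to quasi-polynomial changes in size, which classifiers can be compiled together with every such $K$. Decision trees can, since it suffices to condition $K$ at each leaf. Functions of a few linear scores with small weights can too, since the scores can be accumulated in any order. Combining the two gives model trees. We prove the converse: *if $f\wedge K$ has a small Decision-DNNF circuit for every small OBDD $K$, then $f$ is a model tree of quasi-polynomial size.* The hypothesis mentions neither trees nor arithmetic, and it lets the compiler choose a different adaptive branching strategy for each $K$.

Earlier work gives sufficient conditions and particular hard cases. Vergari et al. (2021) call a probabilistic circuit omni-compatible if it is compatible with every smooth and decomposable circuit over its variables, and they identify mixtures of fully factorized models as examples. Conjunction is intractable for most decomposable languages (Darwiche and Marquis 2002), and explicit functions are known on which it causes an exponential blow-up (Calì and Razgon 2025; Kahdian et al. 2026). Functions with small OBDDs under all orders include symmetric functions (Bryant 1986; Wegener 2000) and those computed by commutative OBDDs (Khadiev, Khadieva, and Knop 2022). We know of no published theorem forcing a tree of scores even in this special case.

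The closest structural results come from data streams, where collisions between memory states are turned into linear sketches (Ganguly 2008; Li, Nguyen, and Woodruff 2014; Kallaugher and Price 2020). We borrow that idea. Those reductions rely on incrementing and decrementing each coordinate repeatedly, whereas our features are Boolean and are read once. Moreover, a collision in a Decision-DNNF circuit may hold only in a context that the compiler chose for it. Much of our proof serves to overcome these two difficulties.

Section 2 fixes notation. Section 3 defines model trees, shows how to compile them, and states the main theorem. Section 4 proves it. Section 5 discusses consequences and limits, and Section 6 concludes.

## 2 Formal Preliminaries

**Instances and Terms.** Let $f$ be a Boolean function over a set $X$ of $n\ge2$ features. An *instance* is an assignment to $X$. A *term* is a set of literals with no complementary pair. We identify partial assignments, and leaves of decision trees, with terms. Juxtaposition denotes union, and $f|r$ is the conditioning of $f$ by $r$. The instance $x[r]$ is obtained by overwriting $x$ with $r$. A *cover* is a set of terms such that every instance satisfies one of them. A variable is *critical* for a model of a formula if flipping it falsifies the formula. Logarithms are in base 2.

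**Target Languages.** An FBDD is a binary decision diagram in which no path tests a variable twice. It is an OBDD if all paths follow one variable order. A Decision-DNNF circuit may also contain conjunctions of subcircuits that share no variable. Size is the number of nodes.

Every Decision-DNNF circuit of size $s$ has an equivalent FBDD of size $2^{O(\log^2s)}$ (Beame et al. 2013). An FBDD is *complete* if all paths to a given node read the same variables and all paths to a sink read every variable. Inserting redundant tests makes an FBDD complete, and multiplies its size by a factor linear in the number of variables (Wegener 2000).

**Three Tools.** We use the following published results.

- *Switching lemma* (Håstad 1986; see O'Donnell 2014). Let $F$ be a DNF whose terms have at most $t$ literals. Leave each variable free with probability $1/(20t)$ and fix the others uniformly. Except with probability $2^{-t}$, the result has a decision tree of depth at most $t$.
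- *Coding lemma* (Paturi, Pudlák, and Zane 1999). For a CNF whose clauses have at most $t$ literals, at most a fraction $2^{-j/t}$ of all assignments are models with at least $j$ critical variables.
- *Steinitz lemma* (Grinberg and Sevastyanov 1980). Vectors of $[-1,1]^b$ that sum to zero can be ordered so that all partial sums lie in $[-b,b]^b$.

## 3 Encoding Model Trees

A *scorecard of dimension $k$* is a function $x\mapsto\Phi(Mx)$, where $M\in\{-1,0,1\}^{k\times n}$ and $\Phi$ is an arbitrary Boolean lookup table. A linear threshold function with integer weights bounded by $W$ is a scorecard of dimension $O(1+\log W)$, as one sees by writing the weights in binary.

A *model tree* is a decision tree over $X$ with a scorecard at each leaf. Models of this shape are familiar in ML (Quinlan 1992; Landwehr, Hall, and Frank 2005). If the tree has $N$ leaves and its scorecards have dimension at most $k$, its *size* is $N(2n+1)^k$. This accounts for the lookup tables.

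**Proposition 1.** *Given a model tree of size $T$ for $f$ and an OBDD $K$, possibly with additional variables, an FBDD of size $O(nT|K|)$ for $f\wedge K$ can be computed in polynomial time.*

*Proof.* Extend the order of $K$ to all of $X$. A scorecard of dimension $k$ has an OBDD of size $O(n(2n+1)^k)$ in this order, whose nodes store the partial scores. At each leaf, conjoin that OBDD with $K$ by the product construction (Bryant 1986), and condition the result by the leaf. □

**Example 1.** *A lender reads a region code from the first $\lceil\log n\rceil$ features. It grants a loan if the applicant meets at least half of the criteria in force in that region. This is a model tree of dimension 1 and size $O(n^2)$, so it can be compiled under any OBDD of domain constraints.*

*In contrast, $x_1x_2\vee x_3x_4\vee\dots\vee x_{n-1}x_n$ has a linear-size OBDD but no small model tree. Split the features by the parity of their index. A model tree of size $T$ partitions the instances into at most $T^2$ monochromatic rectangles, whereas the usual fooling set for disjointness shows that $2^{n/2}$ are needed.*

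Our main result is the converse of Proposition 1.

**Theorem 1.** *Suppose that $f\wedge K$ has a Decision-DNNF circuit of size at most $s$ for every OBDD $K$ of size at most $13n^2$, possibly with additional variables. Then $f$ has a model tree of size*
$$2^{(\log s+\log n)^{O(1)}}.$$

## 4 Extracting Model Trees

The proof has three parts. We first choose $K$ so that the compiler must summarize a prescribed set of features while remembering all others exactly. We then deduce that there is a small cover on each term of which $f$ is a scorecard. Finally, we turn this cover into a tree.

### 4.1 From Circuits to Compression

Call $f$ *$w$-compressible* if, for every $A\subseteq X$, there is a set $\mathcal P_A$ of at most $w$ pairs with the following property. For every assignment $u$ to $A$, there is a decision tree $T_u$ over $X\setminus A$ each of whose leaves $\alpha$ satisfies
$$(\alpha,\ f|u\alpha)\in\mathcal P_A .$$
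In particular, $T_u$ has at most $w$ leaves.

**Proposition 2.** *Under the hypothesis of Theorem 1, $f$ is $w$-compressible with $\log w=O(\log^2s+\log n)$.*

*Proof.* We may assume that $f$ is satisfiable. By Section 2, each conjunction in the hypothesis has a complete FBDD of size at most $s'=2^{O(\log^2s+\log n)}$. Let $j\ge2$ be the least integer with $s'(3/4)^j<1$, and let $m$ be a prime with $j<m\le2j$. Fix $A$. If $|A|<m$, trees with one leaf and $2^m$ pairs suffice. So assume $m\le|A|$.

*The background knowledge.* Let $B$ consist of $X\setminus A$ and two dummy indices $i$ for which $x_i$ is the constant 0. Introduce auxiliary variables $a_i$ for $i\in A$, and $b_{i,q}$ for $i\in B$ and $q\in\mathbb Z_m$. For fixed $q$, the variables $b_{i,q}$ form *track $q$*. Let $K$ state that
$$\sum_{i\in B}(x_i\oplus b_{i,q})\equiv0\pmod3,\qquad\text{where } q=\sum_{i\in A}(x_i\oplus a_i)\bmod m .$$
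An OBDD can compute the selected track first and then its sum. It needs at most $9mn+6m+2\le13n^2$ nodes.

Take a complete FBDD of size at most $s'$ for $f\wedge K$, and let $F_g$ be the function at node $g$. A track is *touched* at $g$ if one of its variables has been read.

*What a node remembers.* Suppose that at least $m-1$ of the $a_i$ are unread at $g$, and that some track $q^*$ is untouched. Let $P$ be a path to $g$. Whatever the unread features are, the unread auxiliary variables can select $q^*$ and satisfy it. Hence
$$f|P\ \text{ is obtained by forgetting the auxiliary variables in }F_g. \tag{1}$$
Call such a node *regular* if $F_g$ is satisfiable.

For a regular node, fix a model of $f|P$ and values of the unread $a_i$. Track $q^*$ is selected exactly when $F_g$ then depends on its variables. In that case, varying the two dummy variables reveals the function $(b_{i,q^*})_i\mapsto\sum_{i\in X\setminus A}(x_i\oplus b_{i,q^*})\bmod3$. The coefficient of $b_{i,q^*}$ is $1-2x_i$. Therefore
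$$g\ \text{ determines the values of all read features outside }A. \tag{2}$$

Now fix an assignment $u$ to $A$, and consider only paths that agree with $u$. By (1) and (2), $g$ determines the nonempty set $Y_g$ of models of $f$ that agree with the read features. For $x\in Y_g$, the values of the unread $a_i$ that select $q^*$ reveal
$$Q(x)=\sum_{i:\ a_i\text{ read}}(x_i\oplus a_i)\bmod m .$$
So $g$ also determines $Q$ on $Y_g$.

*Bad nodes.* Let $R$ be the set of $i\in A$ such that $a_i$ is read and $x_i$ is unread. Let $d$ be the affine dimension, over $\mathbb Z_m$, of the projection of $Y_g$ onto $R$. Call a regular node *bad* if $d\ge j$ or if at least $j$ tracks are touched. Draw the auxiliary variables uniformly. We claim that a given bad node is reachable, for some values of $X\setminus A$, with probability at most $(3/4)^j$.

Suppose first that $d\ge j$. The node prescribes
$$Q(x)-Q(x')=\sum_{i\in R}(1-2a_i)(x_i-x'_i)\qquad(x,x'\in Y_g).$$
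These include $d$ independent linear equations on uniform signs. As $m$ is odd, they hold with probability at most $2^{-d}$.

Suppose next that $j$ tracks are touched, and fix $x\in Y_g$. Since $Q(x)$ is known and every track can be selected, the node prescribes the residual constraint of each track at $x$. For a partly read track, this constraint determines the sum of the read summands modulo 3, which takes a given value with probability at most $1/2$. A fully read track contains at least two uniform bits, so its constraint has a given truth value with probability at most $3/4$. Different tracks are independent, and the claim follows.

By the choice of $j$, some assignment to the auxiliary variables makes every bad node unreachable.

*The trees.* Run the FBDD with $u$ and this assignment, querying only $X\setminus A$. Stop at the first node that is unsatisfiable or has exactly $m-1$ unread $a_i$. This defines $T_u$. Each step touches at most one new track and $m>j$. So, by induction, all satisfiable nodes visited are regular and not bad.

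If the last node is unsatisfiable, (1) still applies to it and gives $f|u\alpha\equiv0$. By (2), $\alpha$ is determined by the last edge. This accounts for at most $2s'$ pairs.

Otherwise, the last node determines $\alpha$ and $f|P$. The projection of $Y_g$ onto $R$ has at most $2^d<2^j$ points, and at most $m-1$ other features of $A$ are unread. Hence $f|u\alpha$ is one of at most $2^{j+m}+1$ functions determined by that node, the zero function included. Over all $u$, there are at most $2s'+s'(2^{j+m}+1)=(s')^{O(1)}$ pairs. □

### 4.2 From Compression to Scorecards

In this subsection $f$ is $w$-compressible, $w\ge2$, and $c=\lceil\log w\rceil$.

**Hulls.** Fix a nonempty set $\mathcal S$ of instances. A set $\sigma$ of literals is *possible* if some member of $\mathcal S$ satisfies it. Its *hull* $H(\sigma)$ is the set of literals true in all such members. If $\sigma$ is impossible, the hull contains all literals. The hull is monotone in $\sigma$, and
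$$H(\sigma\ell)\cap H(\sigma\bar\ell)=H(\sigma). \tag{3}$$
A greedy argument, as for decision lists (Rivest 1987), turns hulls into covers.

**Proposition 3.** *Suppose that for every nonempty $\mathcal S$, some possible term with at most $k$ literals has a hull with a given property. Then there is a cover by at most $(2n+1)^k$ terms with that property.*

*Proof.* Let $\mathcal S$ be the set of instances not yet covered, choose such a term $\tau$, and add $H(\tau)$ to the cover. The term $\tau$ is never possible again. □

A nonempty set $U\subseteq X$ is *$k$-loose* if, for every possible $\sigma$ with $|\sigma|\le k$, the hull $H(\sigma)$ mentions at most $|U|/k$ variables of $U$. This implies $k\le|U|\le n$.

*Random literals* are drawn independently and uniformly from the literals over $U$. Suppose that $U$ is $k$-loose, $\sigma$ is possible, and $|\sigma|+j\le k$. Add $j$ random literals to $\sigma$, one at a time. Except with probability $j/k$, each lies on a variable outside the current hull. In that case their variables are distinct and the result is possible.

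**Probabilistic Facts.** Part (b) below is an elementary version of the fragmentation argument of Alweiss et al. (2021).

**Proposition 4.** *Let $t\ge2$ be an integer.*

*(a) Colour $\{0,1\}^b$ with $W$ colours. For a uniform point and a uniform coordinate, the probability that the coordinate is constant on the colour class of the point is at most $(\log W)/b$.*

*(b) Let $\Pi$ be a monotone property of sets of literals. Let $u$ and $\sigma$ be independent samples of $D$ and of at least $2D^2$ random literals. Except with probability $2^{-t}$, if $u$ has $\Pi$, then so does $\kappa\sigma$ for some $\kappa\subseteq u$ with $|\kappa|\le t$.*

*(c) Let $F$ be a conjunction of at most $n$ DNFs whose terms have at most $t$ literals. At most a fraction $4n2^{-t}$ of all assignments are models of $F$ with at least $40t^3$ critical variables.*

*Proof.* (a) A class of measure $p$ has at most $\log(1/p)$ constant coordinates. The mean of this bound is the entropy of the colour, which is at most $\log W$.

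(b) Draw all the literals first, and then choose uniformly which $D$ positions form $u$. If no $D$ positions carry a set with $\Pi$, there is nothing to prove. Otherwise, fix such positions before choosing $u$. The probability that $u$ uses at least $t$ of them is at most $D^t(D/2D^2)^t=2^{-t}$. If it uses fewer, let $\kappa$ consist of the literals at the shared positions.

(c) Take a uniform assignment, and free each of its variables with probability $1/(20t)$. By the switching lemma, $F$ restricts to a CNF with clauses of at most $t$ literals, except with probability $n2^{-t}$. By the coding lemma, the assignment is therefore a model with at least $t^2$ free critical variables with probability at most $(n+1)2^{-t}$. On the other hand, by Chebyshev's inequality, a model with at least $40t^3$ critical variables has at least $t^2$ of them freed with probability at least $1/2$. □

**Reversible Literals.** For terms $r,r'$ over the same variables, write $r\sim_\gamma r'$ if $f(x[r])=f(x[r'])$ for every instance $x$ satisfying $\gamma$. A literal $\ell$ on a variable outside $r$ is *reversible with $r$ under $\gamma$* if $r\ell\sim_\gamma r'\bar\ell$ for some $r'$ over the variables of $r$. In words, flipping $\ell$ can be compensated inside $r$.

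A *block* is a sequence $(r,\ell)$ of $b$ literals, of which $\ell$ is the last. It is *good for $\sigma$* if its variables are distinct and $\ell$ is reversible with $r$ under $H(\sigma r)$. Goodness is monotone in $\sigma$.

The next proposition is the central step. Its point is that the context $H(\tau r)$ does not depend on $\ell$, although the trees $T_u$ may depend on all of $u$.

**Proposition 5.** *For each $b\ge2$ there is an integer $k(b)$, polynomial in $b$, $c$ and $\log n$, with the following property. If $U$ is $k(b)$-loose, then there is a possible term $\tau$ with $|\tau|\le k(b)$ for which a random block is good with probability at least $1-(c+7)/b$.*

*Proof.* Put
$$t=\lceil\log(4nbw(2n+1)^c)\rceil,\quad \eta=\frac1{32tb},\quad L=\frac{40t^3}{\eta},\quad D=bL,\quad k(b)=\frac{12D^2}{\eta}.$$
Start with $\tau=\varnothing$. While some possible extension of $\tau$ by at most $6D^2$ literals raises the probability of goodness by more than $\eta$, move to that extension. The process ends with $|\tau|\le6D^2/\eta$. To lighten notation, $\tau$ is implicitly added below to every set whose possibility, hull or good blocks are considered.

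*Choosing a leaf.* Given a possible assignment $u$ to a set $A$, descend $T_u$ while building a term $e$, initially empty. If $H(ue)$ fixes the queried variable, follow that value. Otherwise both values are possible: move to the subtree with fewer leaves, breaking ties by a fixed rule, and add the corresponding literal to $e$. This is the Delayer argument of Pudlák and Impagliazzo (2000). It ends at a leaf $\alpha$ with
$$|e|\le c,\qquad ue\text{ possible},\qquad\alpha\subseteq H(ue).$$
Give $u$ the colour $(\alpha,f|u\alpha)$, and give all impossible assignments to $A$ one extra colour.

*The experiment.* Draw $L$ random blocks $u_1,\dots,u_L$. Let $u$ be their union, and let $u_{-l}$ be the union of all but $u_l$. Independently, draw samples $\sigma_1,\sigma_2$ of $2D^2$ random literals each. Each of the following events fails with probability at most $1/b$.

1. The variables of the blocks are all distinct, $u$ is possible, and so is $ue\sigma_1\sigma_2$, where $e$ is the term built for $u$. This follows from looseness.
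2. For every term $e'$ with $|e'|\le c$ and every $z\in H(ue')$, some $\kappa\subseteq u$ with $|\kappa|\le t$ has $z\in H(\kappa e'\sigma_1)$. This is Proposition 4(b), with a union bound over $e'$ and $z$.
3. For every such $e'$ and every $l$, if $u_l$ is good for $u_{-l}e'\sigma_1$, then it is good for $\kappa e'\sigma_1\sigma_2$ for some $\kappa\subseteq u_{-l}$ with $|\kappa|\le t$. Condition on $u_l$ and $\sigma_1$, apply Proposition 4(b), and take a union bound using $L\le n$.
4. If the variables are distinct and form the set $A$, then $u$ is not a model with at least $40t^3$ critical variables of any formula
$$F_{\alpha',e'}=\bigwedge_{z\in\alpha'}\ \bigvee\{\kappa\text{ over }A:\ |\kappa|\le t,\ z\in H(\kappa e'\sigma_1)\},$$
where $\alpha'$ occurs in $\mathcal P_A$ and $|e'|\le c$. Condition on the variables and on $\sigma_1$, and apply Proposition 4(c) to these at most $w(2n+1)^c$ formulas.

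When the variables are distinct, call $l$ *rigid* if every assignment that has the colour of $u$ and contains $u_{-l}$ also contains the last literal of $u_l$. Colours do not depend on the order of the literals, so the last variable is uniform within its block. By Proposition 4(a), $l$ is rigid with probability at most $(c+1)/b$.

*Most blocks are good for a larger set.* Assume events 1–4. By event 2, $u$ satisfies $F_{\alpha,e}$. By event 4, at most $40t^3\le L/b$ blocks end in a critical variable. Let $u_l=(r,\ell)$ be a block that is not rigid and does not end in a critical variable.

Both $u_{-l}r\ell$ and $u_{-l}r\bar\ell$ satisfy $F_{\alpha,e}$. By monotonicity and (3),
$$\alpha\subseteq H(u_{-l}\,r\,e\,\sigma_1).$$
Since $l$ is not rigid, some $u_{-l}r'\bar\ell$ has the colour of $u$. This gives $r\ell\sim_{\alpha u_{-l}}r'\bar\ell$. Hence $u_l$ is good for $u_{-l}e\sigma_1$. By event 3,
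$$u_l\text{ is good for }\kappa e\sigma_1\sigma_2\text{ for some }\kappa\subseteq u_{-l}\text{ with }|\kappa|\le t. \tag{4}$$

*Few blocks need the larger set.* Call $l$ *new* if event 1 and (4) hold but $u_l$ is not good for $\tau$ alone. Choose $J\subseteq\{1,\dots,L\}$ by including each index independently with probability $1/(2t)$. Let $v$ be the union of the blocks outside $J$. If event 1 holds, let $Z$ count the $l\in J$ such that $u_l$ is good for $ve\sigma_1\sigma_2$ but not for $\tau$ alone. Otherwise put $Z=0$.

For a new index $l$, we have $l\in J$ and $\kappa\subseteq v$ with probability at least $1/(4t)$. So the expected number of new indices is at most $4t\,\mathbb E Z$.

Condition on $J$, on the blocks outside $J$, and on $\sigma_1,\sigma_2$. Fix any $e'$ with $|e'|\le c$ such that $ve'\sigma_1\sigma_2$ is possible. The blocks in $J$ are still independent. By the choice of $\tau$, each is good for this set but not for $\tau$ with probability at most $\eta$. By the Chernoff bound, at least $6\eta L$ of them are so with probability at most $2^{-6\eta L}$. A union bound over $e'$ gives
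$$\Pr[Z\ge6\eta L]\le(2n+1)^c\,2^{-240t^3}\le\eta .$$
Thus $\mathbb EZ\le7\eta L$, and the expected number of new indices is at most $L/b$.

A block that is not good for $\tau$ is accounted for by a failed event, rigidity, a critical last variable, or being new. The expected fraction of such blocks is therefore at most $(4+(c+1)+1+1)/b$. □

**Counters.** A feature whose two literals are reversible in many disjoint ways behaves like an integer variable. The Steinitz lemma keeps these integers in a short range, as it does in integer programming (Eisenbrand and Weismantel 2018).

**Proposition 6.** *Let $\gamma,r_0,r_1,\dots,r_N$ be terms over pairwise disjoint sets of variables, and let $E$ be a set of other variables. Let $B$ be the set of variables of $r_0$, and let $b=|B|$. Suppose that, under $\gamma$,*

- *every literal over $B$ is reversible with at least $2b(b+1)$ of $r_1,\dots,r_N$;*
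- *every variable of $E$ has a literal that is reversible with $r_0$.*

*Then there are vectors $a_i\in\{-1,0,1\}^B$ such that, on the instances satisfying $\gamma r_1\cdots r_N$, the function $f$ depends on the features in $E$ only through $\sum_{i\in E}x_ia_i$.*

*Proof.* Put $m=b+1$. Greedily give each literal over $B$ its own $m$ terms among $r_1,\dots,r_N$ with which it is reversible.

For $y\in B$, define assignments $g_{-m},\dots,g_m$ to the variables of the terms given to $y$ and $\bar y$. In $g_0$ all these terms are unchanged. For $j>0$, $g_j$ replaces the first $j$ terms of $y$ by their compensating versions, and $g_{-j}$ does the same for $\bar y$. Then
$$g_j\,y\sim_\gamma g_{j+1}\,\bar y\qquad(-m\le j<m).$$
So $f$ depends on the position $j$ and the bit $y$ only through $z_y=j+y$. Fix all remaining variables outside $E$ so that $\gamma$ holds. We obtain a well-defined function $F(z,\xi)$ of $z\in\{-m,\dots,m+1\}^B$ and $\xi\in\{0,1\}^E$.

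For $i\in E$, there are assignments $u_i,v_i$ to $B$ with $u_ix_i\sim_\gamma v_i\bar x_i$. Put $a_i=v_i-u_i$. If $\xi_i=1$ and $z-u_i\in[-m,m]^B$, we can realize $z$ with the bits of $B$ equal to $u_i$. Therefore
$$F(z,\xi)=F(z+a_i,\ \xi[\bar x_i]). \tag{5}$$

Let $x,x'$ satisfy $\gamma r_1\cdots r_N$, differ only in $E$, and have the same score. The vectors $(x_i-x'_i)a_i$ sum to zero, so we may order them by the Steinitz lemma. Start from $(z,\xi)=(x_B,x_E)$. Change the features from $x$ to $x'$ in this order, each time adding the corresponding vector to $z$. Then $z$ stays in $[-b,b+1]^B$, so each step is an instance of (5), read in one direction or the other. The walk ends at $(x_B,x'_E)$. Hence $f(x)=f(x')$. □

**Proposition 7.** *There is a cover by $2^{(c+\log n)^{O(1)}}$ terms, on each of which $f$ is a scorecard of dimension $O(c\log n)$.*

*Proof.* Put $b_0=8(c+7)$, $b_1=16b_0(c+7)$, $N=4b_0^2$, and
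$$k=k(b_0)+k(b_1)+8(N+1)^2b_1 .$$
Given $\mathcal S$, we build a possible term in rounds. After each round, we restrict $\mathcal S$ to the instances satisfying that term. Let $U$ be the set of features that are neither fixed by the current hull nor already summarized by a score. We stop when $U$ is empty.

If $U$ is not $k$-loose, add at most $k$ literals whose hull fixes more than $|U|/k$ of its variables.

Otherwise, apply Proposition 5 with $b_0$. Apply it again with $b_1$ to the instances that satisfy the first term obtained; $U$ is still $k(b_1)$-loose for them. Let $\tau$ be the union of the two terms. Draw a sequence $r_0$ of $b_0-1$ random literals, and sequences $r_1,\dots,r_N$ of $b_1-1$ random literals each. Each of the following fails with probability at most $1/4$.

- The drawn variables are distinct, $\tau r_0\cdots r_N$ is possible, and $H(\tau r_j)$ mentions no variable of $r_{j'}$ for $j'\ne j$. This follows from looseness.
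- At least half of the literals over $U$ are reversible with $r_0$ under $H(\tau r_0)$. This is Markov's inequality, since the expected fraction of exceptions is at most $1/8$.
- Every literal over the variables of $r_0$ is reversible with $r_j$ under $H(\tau r_j)$ for at least $N/2$ indices $j\ge1$. Each of these fewer than $2b_0$ literals is uniform and independent of $r_1,\dots,r_N$. By Markov's inequality, it fails with probability at most $1/(8b_0)$.

Fix an outcome for which all three hold. Let $\gamma$ be the union of the hulls $H(\tau r_j)$, without the literals of $r_0\cdots r_N$. If $x$ satisfies $\gamma$, then $x[r_j]$ satisfies $H(\tau r_j)$. So all the reversals above hold under $\gamma$.

Add $\tau r_0\cdots r_N$ to the term being built. Let $E$ consist of the variables of $U$ that lie outside the new hull and have a literal reversible with $r_0$ under $\gamma$. By Proposition 6, on the new hull $f$ depends on $E$ only through a score of dimension less than $b_0$. At least half of $U$ is now fixed or summarized.

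There are $O(k\log n)$ rounds, each adding at most $k$ literals, and $O(\log n)$ of them produce a score. Consider two instances of the final hull with the same scores. We can transform one into the other by changing one set $E$ at a time, without leaving that hull or changing $f$. So $f$ is a scorecard on the final hull, and Proposition 3 concludes. □

### 4.3 From Covers to Trees

A small cover need not yield a small decision tree that finds a satisfied term. For covers by terms on which $f$ is constant, one can nevertheless compute $f$ by branching on frequent literals of short terms (Ehrenfeucht and Haussler 1989; Fredman and Khachiyan 1996). We extend that method to scorecards.

**Layers.** Let $M\in\{-1,0,1\}^{k\times n}$ have columns $M_i$. A term *serves* variable $i$ if reassigning the variables of the term can change the score by $M_i$, and can also change it by $-M_i$.

**Proposition 8.** *For every $p$, there is a cover by $2^{(k+p+\log n)^{O(1)}}$ terms with the following property. Each contains $p$ disjoint subterms, called layers, and every layer serves every variable not fixed by the term.*

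*Proof.* Choose $b$ polynomial in $k$ with $(2b+1)^k\le2^{b/10}$. Given $\mathcal S$, we build the layers one after another, restricting $\mathcal S$ as in the previous proof. Let $U$ be the set of variables outside the current hull that the current layer does not yet serve.

If $U$ is not $10b$-loose, add at most $10b$ literals whose hull fixes a fraction $1/(10b)$ of it.

Otherwise draw a random block $(r,\ell)$, and colour the assignments to its variables by their scores. By looseness and Proposition 4(a), with probability at least $4/5$ the block is possible, has distinct variables, and has the same score as some $r'\bar\ell$. So some possible $r$ works for $4/5$ of the literals over $U$. It then serves $3/5$ of the variables of $U$. Add $r$ to the term and to the current layer.

Each layer is complete after $O(b\log n)$ steps. Layers are disjoint because their variables are chosen outside the current hull. Proposition 3 concludes. □

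**Anchors.** Let $\mathcal B$ be a cover by at most $N$ terms, with $N\ge2$, and give each $\beta\in\mathcal B$ a matrix $M_\beta\in\{-1,0,1\}^{k\times n}$. A term $\pi$ is *attached to* $\beta_0\in\mathcal B$ if there are $\beta\in\mathcal B$ with $\beta\subseteq\pi$ and a vector $\delta$ such that:

- $M_\beta\delta=0$;
- for every instance $x$ satisfying $\pi$, $x+\delta$ is an instance satisfying both $\beta$ and $\beta_0$.

**Proposition 9.** *There is a decision tree with at most $2^h$ leaves, where $h=(k+\log N+\log n)^{O(1)}$, such that each leaf $\rho$ has at most $h$ anchors in $\mathcal B$ and at most $2^h$ pairs of terms with the following properties.*

- *The two terms of each pair are attached to a common anchor.*
- *For all instances $x,x'$ satisfying $\rho$, some pair $(\pi,\pi')$ has $x\models\pi$ and $x'\models\pi'$.*

*Proof.* Put $q=\lceil\log N\rceil$, and choose $G$ polynomial in $k$ with $2^G>(2G+1)^{2k}$.

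Along the current path $\rho$, we maintain *open* and *closed* pairs of terms that together cover all pairs of instances satisfying $\rho$. Initially all pairs from $\mathcal B$ are open and have generation 0. Each term of an open pair contains $\rho$, and also the member $\beta$ of $\mathcal B$ from which it descends. We stop when no pair is open.

Some $\beta_0\in\mathcal B$ covers at least a fraction $1/N$ of the instances satisfying $\rho$. Hence $\gamma=\beta_0\setminus\rho$ has at most $q$ literals, all on variables outside $\rho$.

*Refining a term.* Let $\pi$ descend from $\beta$ and be consistent with $\gamma$. Split it on the variables of $\gamma$. Then apply Proposition 8 to the remaining variables, with $M_\beta$ and $p=2Gq$. This covers $\pi$ by at most $Q$ terms, called *pieces*, where $\log Q$ is polynomial in $k$, $\log N$ and $\log n$.

Let $V_d(\pi)$ be the set of sums of at most $d$ signed columns of $M_\beta$, with repetition allowed, whose variables are not fixed by $\pi$. We claim that a piece $\sigma$ that is not attached to $\beta_0$ satisfies
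$$|V_d(\sigma)|\le\tfrac12|V_{d+1}(\pi)|\qquad(0\le d\le G). \tag{6}$$

Suppose that (6) fails for some $d$, and let $a$ be the column of a variable not fixed by $\pi$. The sets $V_d(\sigma)$ and $V_d(\sigma)+a$ each fill more than half of $V_{d+1}(\pi)$. They intersect, so $a\in V_{2G}(\sigma)$.

The piece $\sigma$ contradicts $\gamma$ on at most $q$ variables, none of them fixed by $\pi$. Flipping them therefore changes the score by a member of $V_{2Gq}(\sigma)$. Cancel each of its summands using a different layer. The total change $\delta$ is the same for all instances of $\sigma$. It preserves $\pi$, establishes $\gamma$, and satisfies $M_\beta\delta=0$. So $\sigma$ is attached to $\beta_0$, which proves the claim.

*Refining a pair.* To refine an open pair whose terms are both consistent with $\gamma$, replace it by all pairs of pieces. Close those in which both pieces are attached to $\beta_0$. The others are open and belong to the next generation.

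By (6), the product of the two sizes $|V_d|$ for an open child is at most half the product of the two sizes $|V_{d+1}|$ for its parent. Fixing more variables never enlarges these sets. An open pair of generation $G$ would thus give $1\le2^{-G}(2G+1)^{2k}$, which is false. So no such pair occurs.

*The tree.* Give an open pair of generation $g$ the weight $(2Q^2)^{G-g}$. The initial total weight is at most $W=N^2(2Q^2)^G$. There are two cases at each step.

- The pairs whose terms are both consistent with $\gamma$ carry at least half of the weight. Refine all of them, and record $\beta_0$ as an anchor. The total weight drops by at least a quarter.
- Otherwise, some $\ell\in\gamma$ is contradicted by pairs carrying at least a fraction $1/(2q)$ of the weight. Query its variable. Delete the open pairs that contradict the answer, and add the answer to the terms of the others. The weight never increases, and it drops by that fraction if $\ell$ is true.

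Every open pair has weight at least 1. So a path has $O(\log W)$ refinement steps, and $O(q\log W)$ true answers among at most $n$ queries. The tree therefore has $(n+1)^{O(q\log W)}$ leaves. Each leaf has $O(\log W)$ anchors and $O(WQ^2\log W)$ closed pairs. □

*Proof of Theorem 1.* Propositions 2 and 7 give a cover $\mathcal B$ such that $f(x)=\Phi_\beta(M_\beta x)$ on each $\beta\in\mathcal B$. Apply Proposition 9. If $\pi$ is attached to $\beta_0$, then every instance $x$ of $\pi$ satisfies
$$f(x)=f(x+\delta)=\Phi_{\beta_0}(M_{\beta_0}x+M_{\beta_0}\delta). \tag{7}$$

At a leaf $\rho$, stack the matrices of the anchors into one matrix $\Lambda$. The first terms of the pairs cover the instances satisfying $\rho$. By (7), on each of these terms $f$ is a function of $\Lambda x$, although this function may vary from term to term.

Apply Proposition 9 again, to this cover of the instances satisfying $\rho$, giving every term the matrix $\Lambda$. Now every shift $\delta$ has $\Lambda\delta=0$. Let $x,x'$ reach the same leaf of the second tree. They lie in terms attached to a common anchor, so (7) gives
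$$f(x)=\Phi(\Lambda x)\qquad\text{and}\qquad f(x')=\Phi(\Lambda x')$$
for the same $\Phi$. In particular, $\Lambda x=\Lambda x'$ implies $f(x)=f(x')$. Thus $f$ is a scorecard at every leaf.

Each of the constantly many stages increases dimensions and logarithms of sizes only polynomially. The resulting model tree has size $2^{(\log s+\log n)^{O(1)}}$. □

## 5 Discussion

Theorem 1 identifies a most succinct language for conjunction with background knowledge, up to a quasi-polynomial. It also applies to variable ordering.

**Proposition 10.**

- *Let $\mathcal L$ be any language such that, for $\Sigma\in\mathcal L$ and every OBDD $K$, $\Sigma\wedge K$ has a Decision-DNNF circuit of size polynomial in $|\Sigma|+|K|$. Then every $\Sigma\in\mathcal L$ has a model tree of size quasi-polynomial in $|\Sigma|$. Model trees themselves form such a language.*
- *If $f$ has an OBDD of size at most $s$ under every variable order, then it has a model tree of size $2^{(\log s+\log n)^{O(1)}}$.*

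*Proof.* The first item combines Theorem 1 with Proposition 1. For the second, compile $f$ in the order of $K$ and take the product. This gives an OBDD of size $O(sn^2)$ for every $K$ considered in Theorem 1. □

The theorem also bears on the three queries for which Audemard, Koriche, and Marquis (2020) require a structured circuit: irrelevance, monotonicity, and the Hamming distance between classes. Let $\Sigma$ be the circuit of a multi-label classifier, viewed as a Boolean function of all its variables, and suppose that it satisfies the hypothesis of Theorem 1. Add intermediate variables that name the leaf reached in its model tree. They are defined by the inputs. Reading them first gives an OBDD of quasi-polynomial size under any order of the other variables. By the results of those authors, all fourteen queries are tractable on this OBDD.

The choice of target language matters, since the theorem fails for d-DNNF. The weighted sum function returns the feature whose index is $\sum_i ix_i$ modulo a prime close to $n$. Under any order, it is a disjoint union of polynomially many small OBDDs, one for each value of the sum. So its conjunction with any OBDD has a small d-DNNF circuit. Yet it requires exponential-size FBDDs (Savický and Žák 2000), and hence exponential-size model trees.

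Three limits should be kept in mind. First, the proof uses background knowledge with auxiliary variables. Second, it establishes the existence of a model tree and gives no efficient extraction algorithm. Third, the exponent in the bound is large and the lookup tables are arbitrary, so the tree need not be readable by a person.

## 6 Conclusion

We have characterized, up to quasi-polynomial changes in size, the classifiers that can be compiled into Decision-DNNF together with arbitrary OBDD background knowledge. They are the decision trees with functions of a few linear scores at their leaves. Consequently, for any random forest, neural network or other classifier that has no model tree of quasi-polynomial size, some OBDD of quadratic size forces a super-quasi-polynomial compiled representation, whatever the compiler.

Several questions remain. One is whether the bound in Theorem 1 can be made polynomial for a suitable encoding of scorecards. Another is whether background knowledge over the original features alone suffices for the conclusion. A third is to extract a near-smallest model tree efficiently from a single compiled representation.
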